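# Finite Support, a Parity Dichotomy, and Near-Quadratic Crystallization on the Line for Minimizers of Sinkhorn Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the cost $|x-y|^p$ with $p>2$, Eriksson proved that the debiased Sinkhorn divergence $S_\varepsilon$ takes negative values for every $\varepsilon>0$, on any compact set containing a segment. Minimizing $S_\varepsilon(\cdot,\beta)$ therefore need not recover the target $\beta$. We ask what it produces instead, on a compact set $X\subset\mathbb R^d$ and for $p$ not an even integer.

First, if $\lfloor p/2\rfloor$ is odd, and in particular if $2<p<4$, every local minimizer is finitely supported, for every target and every $\varepsilon$. If the target has a bounded density, the number of atoms has exact order $\varepsilon^{-d/p}$ as $\varepsilon\to0$. Second, if $\lfloor p/2\rfloor$ is even and $d\ge2$, there are $X$ and $\beta$ with a non-atomic local minimizer. Third, if $X$ is an interval, the target has a bounded and almost everywhere positive density, and $p>2$ is close enough to $2$, then the global minimizers crystallize as $\varepsilon\to0$. Near a typical point their atoms are asymptotically equally spaced, at a distance $a_p\varepsilon^{1/p}$ that does not depend on the target. The minimum value is $-\kappa_p\varepsilon+o(\varepsilon)$, and we find the asymptotics of $a_p$ and $\kappa_p$ as $p\to2^+$.

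*2020 Mathematics Subject Classification.* Primary 49Q22; Secondary 42A82, 82B21.

*Key words and phrases.* Sinkhorn divergence, super-quadratic cost, discreteness of minimizers, crystallization, linear programming bound.

## 1. Introduction

Let $X\subset\mathbb R^d$ be compact, and let $p>2$ and $\varepsilon>0$. For probability measures $\alpha,\beta\in\mathcal P(X)$, put
$$\mathrm{OT}_\varepsilon(\alpha,\beta):=\min_{\pi\in\Pi(\alpha,\beta)}\Big\{\int|x-y|^p\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta)\Big\},$$
$$S_\varepsilon(\alpha,\beta):=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta).$$
The two correction terms are meant to make $\beta$ the unique minimizer of $S_\varepsilon(\cdot,\beta)$. Feydy et al. [5] proved that they do so when the Gibbs kernel is positive definite and universal, as it is for the exponents $1$ and $2$.

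Eriksson [4] showed that, on a finite space, $S_\varepsilon\ge0$ forces the Gibbs kernel to be positive semidefinite. He deduced a *continuum collapse* [4, Theorem 4.3(c)]: if $p>2$ and $X$ contains a segment, then $S_\varepsilon$ is negative somewhere for every $\varepsilon>0$. His witnesses live on three points. They do not tell us what happens when the loss is fitted to a given target, and this leaves three questions.

1. *Shape:* What do the minimizers of $S_\varepsilon(\cdot,\beta)$ look like?
2. *Exponent:* Is the answer the same for all $p>2$?
3. *Fine structure:* Do the minimizers form a pattern as $\varepsilon\to0$, and does it depend on $\beta$?

Throughout, a *local minimizer* is a local minimizer of $S_\varepsilon(\cdot,\beta)$ on $\mathcal P(X)$ for the total variation norm. This includes global minimizers and local minimizers for the weak topology.

**Overview of Main Results.**

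- **Finite Support and Quantization (Theorem 3.1(a),(b)).** Suppose that $p$ is not an even integer and $\lfloor p/2\rfloor$ is odd. Every local minimizer has a bounded number of atoms in each ball of radius $\varepsilon^{1/p}$, has no other mass, and lies within Wasserstein distance $C\varepsilon^{1/p}$ of $\beta$. The constants depend only on $p$ and $d$.

- **Parity Dichotomy (Theorem 3.1(c)).** If $p$ is not an even integer, $\lfloor p/2\rfloor$ is even and $d\ge2$, then the uniform measure on a circle can be a local minimizer.

- **Crystallization (Theorem 5.1).** Let $X$ be an interval, let $\beta$ have a bounded and a.e. positive density, and let $p>2$ be close to $2$. Magnified by $\varepsilon^{-1/p}$ around a $\beta$-random point, the atoms of a global minimizer converge to a random translate of $a_p\mathbb Z$. The target determines the masses of the atoms but not their limiting spacing.

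The closest earlier results concern pair interaction energies. Carrillo, Figalli and Patacchini [1] proved that their local minimizers are discrete whenever the potential behaves like $-|x|^p$, $p>2$, at the origin. We follow their use of the second variation. In our problem the data term adds a positive contribution to that variation, and the competition produces the parity dichotomy, which has no counterpart in [1].

For the potential $e^{-|x|^p}$, Likos et al. [7] used density functional theory to predict crystals of clusters with a density-independent lattice constant. Ground states of this kind were established on the line by Sütő [9] for certain finite-range potentials, and by Edwin [3] for $(1+x^n)^{-1}$ with even $n>2$. Our functional is not a pair energy, and our target is not homogeneous. We first bound the functional below by a pair energy that is exact on a lattice. We then use the linear programming method, as in Cohn and Kumar [2], with the interpolation technique of Graham and Vaaler [6]. To our knowledge, the structure of the minimizers of $S_\varepsilon$ for $p>2$ has not been studied before.

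## 2. Dual Structure and a Penalized Likelihood Principle

Dilating space by $\varepsilon^{-1/p}$ turns $S_\varepsilon$ into $\varepsilon S_1$, and adding a constant to the cost does not change $S_1$. In the proofs we therefore take $\varepsilon=1$, drop the subscript, and use the cost $-\log k$, where
$$k(x):=Z^{-1}e^{-|x|^p},\qquad \int k=1 .$$
We write $\langle w,F\rangle:=\int F\,dw$ and $\hat w(\xi):=\int e^{-i\xi\cdot x}dw(x)$. The letter $Q$ ranges over the unit cubes of the integer grid.

We use standard facts about entropic transport (see [5, §2.1 and Appendix B]), none of which requires $k$ to be positive definite. For integrable $\phi_1,\phi_2$,
$$\mathrm{OT}(\alpha,\beta)\ge\int\phi_1\,d\alpha+\int\phi_2\,d\beta+1-\iint e^{\phi_1(x)+\phi_2(y)}k(x-y)\,d\alpha\,d\beta. \tag{1}$$
Equality holds when the measure in the last integral couples $\alpha$ and $\beta$, and a continuous pair with this property exists. The functional $\mathrm{OT}$ is weakly continuous, so global minimizers exist. For each $\alpha$ there is a unique measure $u_\alpha\ge0$ with $(k*u_\alpha)\,u_\alpha=\alpha$. It depends weakly continuously on $\alpha$, and $\mathrm{OT}(\alpha,\alpha)=-2\int\log(k*u_\alpha)\,d\alpha$.

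Fix $\beta$ and put $c_\beta:=\frac12+\frac12\mathrm{OT}(\beta,\beta)$. For a nonzero finite measure $u\ge0$ on $X$, define
$$\rho:=k*u,\qquad v:=\beta/\rho,\qquad \alpha[u]:=(k*v)\,u,\qquad V:=k*(u-v),$$
$$E(u):=\tfrac12\langle u,k*u\rangle-\int\log(k*u)\,d\beta .$$
With $\Psi(t):=t-1-\log t\ge0$, we have the exact expansion
$$E(u+w)-E(u)=\langle w,V\rangle+\tfrac12\langle w,k*w\rangle+\int\Psi\Big(1+\frac{k*w}{\rho}\Big)d\beta. \tag{2}$$
Part (a) of the next lemma combines the change of variables of [5, Proposition 3] with the likelihood interpretation of entropic transport due to Rigollet and Weed [8].

**Lemma 2.1** (Reduction and optimality conditions)**.**

(a) *For all $\alpha$ and $u$, we have $E(u_\alpha)-c_\beta\le S(\alpha,\beta)$ and $S(\alpha[u],\beta)\le E(u)-c_\beta$. In particular, if $\alpha$ is a global minimizer, then $u_\alpha$ minimizes $E$ and $S(\alpha,\beta)=\min E-c_\beta$.*

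(b) *Let $\alpha$ be a local minimizer and $u=u_\alpha$. Then $\alpha=\alpha[u]$, $V\ge0$ on $X$, and $V=0$ on $\operatorname{supp}\alpha$. With $\nu:=\beta/\rho^2$, every signed measure $w$ carried by finitely many points of $\operatorname{supp}\alpha$ satisfies*
$$\langle w,k*w\rangle+\int(k*w)^2\,d\nu\ge0. \tag{3}$$

(c) *In the setting of* (b)*, with $C=C(p,d)$,*
$$\sum_Q u(Q)^2\le C,\qquad \sum_Q v(Q)^2\le C,\qquad \sup_Q\nu(Q)\le C. \tag{4}$$

*Proof.* Proof of (a). For a probability measure $\alpha=\lambda u$ with $\lambda$ continuous and positive, set
$$J(\alpha,u):=\mathrm{OT}(\alpha,\beta)+\int\log\lambda\,d\alpha+\tfrac12\langle u,k*u\rangle .$$
Applying (1) to $(\alpha,\alpha)$ with $\phi_1=\phi_2=-\log\lambda$ gives $S(\alpha,\beta)\le J(\alpha,u)-c_\beta$, with equality if $u=u_\alpha$. Applying (1) to $(\alpha,\beta)$ with the pair $(-\log\lambda,-\log\rho)$ gives $J(\alpha,u)\ge E(u)$, with equality if $\alpha=\alpha[u]$. These two statements prove (a).

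Proof of (b). By duality, $\mathrm{OT}(\cdot,\beta)$ is convex, so $J(\cdot,u)$ is strictly convex. Its minimum is at $\alpha[u]$. If $\alpha\ne\alpha[u]$, moving $\alpha$ toward $\alpha[u]$ would lower $J(\cdot,u)$, and hence $S(\cdot,\beta)$. Thus $\alpha=\alpha[u]$, which gives $V=0$ on $\operatorname{supp}u=\operatorname{supp}\alpha$.

The map $u'\mapsto\alpha[u']$ is continuous in total variation, so by (a) the measure $u$ is a local minimizer of $E$. Taking $w=t\delta_x$ in (2), with $t\downarrow0$, gives $V\ge0$. Taking $w$ with a small bounded density with respect to $u$ gives (3) for such $w$. Since $k$ is continuous, (3) extends to finitely supported $w$ by scaling and weak approximation.

Proof of (c). We have $\langle u,k*u\rangle=1$ and $\langle v,k*v\rangle\le\langle v,\rho\rangle=1$. Since $k\ge c>0$ on $Q-Q$, the first two bounds follow. On $Q\cap X$ we have $\rho\ge k*v\ge c\,v(Q)$, so $\nu(Q)=\int_Q\rho^{-1}dv\le1/c$. □

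The tail in part (a) below is classical. Part (b) makes it uniform near $p=2$.

**Lemma 2.2** (Fourier tail of the Gibbs kernel)**.**

(a) *If $p$ is not an even integer, then $Z\hat k(\xi)=-c_p|\xi|^{-d-p}+O(|\xi|^{-d-2p})$, where*
$$c_p:=2^{p+d}\pi^{d/2}\,\Gamma\big(\tfrac{p+d}2\big)\big/\Gamma\big(-\tfrac p2\big).$$
*This constant is positive exactly when $\lfloor p/2\rfloor$ is odd.*

(b) *Let $d=1$ and $p=2+\eta$ with $\eta\to0^+$. Then $c_p\sim2\pi\eta$, and for $|\xi|\ge1$ and $i\le2$,*
$$\Big|\frac{d^i}{d\xi^i}\Big(Z\hat k(\xi)-\sqrt\pi e^{-\xi^2/4}+c_p|\xi|^{-1-p}\Big)\Big|\le C\eta|\xi|^{-9/2-i}.$$
*For all $\xi$, we have $Z\hat k(\xi)=\sqrt\pi e^{-\xi^2/4}+O(\eta)$ and $|\hat k^{(i)}(\xi)|\le C(1+|\xi|)^{-3}$.*

*Proof.* We use the standard symbol estimate, obtained by dyadic decomposition. Suppose that $r$ is smooth away from $0$, decays rapidly with all its derivatives, and satisfies $|\nabla^ir|\le C_i|x|^{\gamma-i}$ near $0$ for some $\gamma>0$ and all $i$. Then $|\nabla^i\hat r|\le C_i'|\xi|^{-d-\gamma-i}$ for $|\xi|\ge1$.

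Let $\chi$ be a smooth cutoff equal to $1$ near $0$. Away from the origin, $|x|^p$ has Fourier transform $c_p|\xi|^{-d-p}$, and the transform of $(1-\chi)|x|^p$ decays rapidly. For (a), apply the estimate to $e^{-|x|^p}-\chi\cdot(1-|x|^p)$ with $\gamma=2p$.

For (b), apply it to $\eta^{-1}\big(e^{-|x|^p}-e^{-x^2}-\chi\cdot(x^2-|x|^p)\big)$. This function is the average over $p'\in[2,p]$ of $|x|^{p'}\log|x|\,(\chi-e^{-|x|^{p'}})$, so it satisfies the hypotheses with $\gamma=7/2$, uniformly in $\eta$. The transform of $\eta^{-1}(1-\chi)(x^2-|x|^p)$ also decays rapidly, uniformly in $\eta$. The last assertions follow from this and from $\|Zk-e^{-x^2}\|_{L^1}=O(\eta)$. □

## 3. Finite Support, Quantization, and the Parity Dichotomy

**Theorem 3.1** (Parity dichotomy)**.** *Let $p>2$ not be an even integer, and put $j:=\lfloor p/2\rfloor$.*

(a) Finite support. *Suppose that $j$ is odd. There is $r=r(p,d)>0$ such that, for every compact $X\subset\mathbb R^d$, every $\beta\in\mathcal P(X)$ and every $\varepsilon>0$, the support of a local minimizer has at most $\binom{d+j}{d}$ points in each ball of radius $r\varepsilon^{1/p}$. In particular, it is finite.*

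(b) Quantization. *Suppose that $j$ is odd. Every local minimizer $\alpha$ satisfies $W_p(\alpha,\beta)\le C(p,d)\,\varepsilon^{1/p}$. If $\beta$ has a bounded density, there are $c,C>0$, depending on $p,d,X,\beta$, such that for $\varepsilon\le1$,*
$$c\,\varepsilon^{-d/p}\le\#\operatorname{supp}\alpha\le C\,\varepsilon^{-d/p}.$$

(c) Sharpness. *Suppose that $j$ is even and $d\ge2$. For every $\varepsilon>0$ there are a compact $X\subset\mathbb R^d$ and $\beta\in\mathcal P(X)$ for which the uniform measure on a circle is a local minimizer, even for the weak topology.*

*Proof.* Proof of (a). Suppose that a ball of radius $r$, which we may center at $0$, contains more than $\binom{d+j}{d}$ points of the support. Finitely many of them then carry a signed measure $w\neq0$ that annihilates all polynomials of degree at most $j$. Since $2j+2>p$,
$$\|w\|^2:=\int|\hat w(\xi)|^2|\xi|^{-d-p}\,d\xi\in(0,\infty).$$

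Let $n=\lfloor d/2\rfloor+1$. By (4) and the Sobolev embedding on each cube,
$$\int(k*w)^2d\nu\le C\sum_Q\sup_Q|k*w|^2\le C\|k*w\|_{H^n}^2 .$$
The left side of (3) is therefore at most a constant multiple of
$$\int|\hat w|^2\big[\hat k+C\hat k^2(1+|\xi|^2)^n\big]d\xi .$$
Now $2n<d+p$ and $c_p>0$. By Lemma 2.2(a), the bracket is at most $-c|\xi|^{-d-p}$ for $|\xi|\ge\xi_0(p,d)$. Hence (3) implies
$$c\|w\|^2\le C\int_{|\xi|\le\xi_0}|\hat w|^2|\xi|^{-d-p}\,d\xi. \tag{5}$$

Let $r\le1/\xi_0$ and $|\xi|\le\xi_0$. Subtract from $e^{-i\xi\cdot x}$ its Taylor polynomial of degree $j$, and multiply by $\chi(x/r)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. This gives
$$\hat w(\xi)=(r|\xi|)^{j+1}\int\psi(x/r)\,dw(x),$$
with $\psi$ in a fixed bounded subset of $C_c^\infty$. By Parseval and Cauchy–Schwarz,
$$|\hat w(\xi)|^2\le C(r|\xi|)^{2j+2}r^{-p}\|w\|^2 .$$
The right side of (5) is thus at most $Cr^{2j+2-p}\|w\|^2$, a contradiction for small $r$.

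Proof of (b). Since $\alpha=\alpha[u]$, the measure $k(x-y)\,u(dx)\,v(dy)$ couples $\alpha$ and $\beta$. Its transport cost is at most $C$, by (4) and Young's inequality on $\ell^2(\mathbb Z^d)$. Rescaling gives the bound on $W_p$.

The upper bound on $N:=\#\operatorname{supp}\alpha$ follows from (a). If $\beta$ has a bounded density, then for small $c$ the balls of radius $cN^{-1/d}$ around the atoms carry at most half of its mass. So $W_p(\alpha,\beta)\ge c'N^{-1/d}$, which gives the lower bound.

Proof of (c). Work in a plane, identified with $\mathbb C$. A constant factor in $k$ plays no role, so take $Z=1$. Let $X$ be the union of two circles $X_0,X_1$ centered at $0$, of radii $r_0<r_1$. Let $\alpha$ and $\beta$ be uniform on $X_0$ and $X_1$ respectively, and let $u=u_\alpha$. We choose $r_1$ small, and then $r_0$ small.

By symmetry, $u$ is a multiple of $\alpha$, $\alpha[u]=\alpha$, and $V=0$ on $X_0$. On $X_1$, the functions $\rho$ and $V$ take constant values $\rho_1$ and $V_1$. Put $\Theta(\theta):=|1-e^{i\theta}|^p$, whose mean $\bar\Theta$ is at least $2^{p/2}>2$. As $r_0\to0$, we have $\rho_1\to e^{-r_1^p}$ and
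$$V_1\longrightarrow e^{r_1^p}\Big(e^{-2r_1^p}-\frac1{2\pi}\int_0^{2\pi}e^{-r_1^p\Theta}d\theta\Big)=r_1^p(\bar\Theta-2)+O(r_1^{2p})>0 .$$

Let $w$ be a signed measure on $X_0$, with angular Fourier coefficients $w_n$. Then
$$\langle w,k*w\rangle=\sum_n\lambda_n|w_n|^2,\qquad\int(k*w)^2d\beta=\sum_n|\lambda_n'|^2|w_n|^2,$$
where $\lambda_n$ and $\lambda_n'$ are the Fourier coefficients of $e^{-r_0^p\Theta}$ and of $e^{-|r_1-r_0e^{i\theta}|^p}$. Clearly $\lambda_0>0$. The Fourier coefficients of $\Theta$ are
$$\Theta_n=\frac{(-1)^n\,\Gamma(p+1)}{\Gamma(p/2+n+1)\,\Gamma(p/2-n+1)} .$$
For $|n|>j$ they have size $\asymp|n|^{-1-p}$ and sign $(-1)^{j+1}=-1$. Functions with coefficients $O(|n|^{-1-p})$ form a Banach algebra, so
$$\lambda_n=-r_0^p\Theta_n+O(r_0^{2p}|n|^{-1-p})\qquad(n\ne0).$$
Thus $\lambda_n>0$ for all $|n|>j$ once $r_0$ is small.

For $1\le n\le j$, Taylor expansion in $r_0$ gives
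$$\lim_{r_0\to0}r_0^{-n}|\lambda'_{\pm n}|=\frac1{n!}\Big|\partial_z^ne^{-(z\bar z)^{p/2}}\Big|_{z=r_1}=\binom{p/2}{n}r_1^{p-n}\big(1+O(r_1^p)\big)\neq0,$$
while $\lambda_{\pm n}=O(r_0^p)=o(r_0^{2n})$. For small $r_0$ we conclude that
$$\tfrac12\langle w,k*w\rangle+\frac1{4\rho_1^2}\int(k*w)^2d\beta\ge0. \tag{6}$$

Now let $u'=u+w+w'$ be weakly close to $u$, with $w$ on $X_0$ and $w'\ge0$ on $X_1$. Then $w'(X_1)$ and $\|k*w\|_\infty$ are small. Using (2), (6), and $\Psi(1+t)\ge t^2/4$ for $|t|\le\frac12$, we get
$$E(u')-E(u)\ge w'(X_1)\big(V_1-C\|k*w\|_\infty\big)\ge0 .$$
For $\alpha'$ weakly close to $\alpha$, Lemma 2.1(a) now gives
$$S(\alpha',\beta)\ge E(u_{\alpha'})-c_\beta\ge E(u)-c_\beta\ge S(\alpha,\beta).\qquad\square$$

## 4. A Quadratic Minorant and a Sharp Linear Programming Certificate

In this section $d=1$, $p=2+\eta$ and $s:=p+1$. All asymptotic notation refers to $\eta\to0^+$.

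The lattice spacing will be $a=2\pi/\omega$, where $\omega$ is a frequency at which the two terms in Lemma 2.2(b) compete. For $\omega\ge4$ put
$$\tau:=\frac{c_p\omega^{-s}}Z,\qquad W(t):=\frac{\sqrt\pi\,e^{-\omega^2t^2/4}}{c_p\omega^{-s}},\qquad\mu:=-W'(1)=\frac{\omega^2}2W(1).$$
The quantity $\mu$ decreases with $\omega$. Let $I$ be the interval of frequencies on which $3\le\mu\le4$. Uniformly on $I$,
$$\omega^2\sim4\log(1/\eta),\qquad\tau\asymp\eta\,\omega^{-3},\qquad W(1)=o(1),\qquad\hat k(n\omega)=-\tau n^{-s}(1+o(1)), \tag{7}$$
the last estimate holding uniformly in $n\ge1$.

For $\omega\in I$ define
$$R(x):=a\sum_{n\in\mathbb Z}k(x-na)=\sum_{n\in\mathbb Z}\hat k(n\omega)e^{in\omega x},\qquad L:=\log R,\qquad m:=R(0)^{-1/2},$$
and let $\bar L$ be the mean of $L$ over a period. Consider the Banach algebra of $a$-periodic functions whose $n$-th Fourier coefficient is $O((1+|n|)^{-3})$. By (7), the functions $R-1$, $L$, $1/R-1$, $L/R$ and $L^2/R$ have norm $O(\tau)=o(\eta)$ in this algebra. In particular $|L|\le\eta$. Set
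$$T_i:=kL^i/R\quad(i=0,1,2),\qquad\Lambda:=(1-2\eta)T_0+2T_1 .$$

The next inequality replaces the logarithm in $E$ by a quadratic expression. It is an equality, at every $x$, for every translate of the comb $a\sum_n\delta_{na}$.

**Lemma 4.1** (Quadratic minorant)**.** *Let $\eta$ be small, let $u\ge0$ be a nonzero finite measure, and put $t_i:=(T_i*u)(x)$. Then*
$$-\log(k*u)(x)\ge1-\eta-(\Lambda*u)(x)+\mathcal Q_x(u),$$
*where $\mathcal Q_x(u):=t_0t_1-\eta t_0^2-4(t_0t_2-t_1^2)$. Moreover $\mathcal Q_x(u)\le0$.*

*Proof.* Regard $L(x-y)$ as a random variable under the probability measure $T_0(x-y)u(dy)/t_0$. Then
$$(k*u)(x)=t_0\,\mathbb Ee^L,\qquad\mathbb EL=t_1/t_0,\qquad\operatorname{Var}L=(t_0t_2-t_1^2)/t_0^2 .$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\log\mathbb Ee^L\le\mathbb EL+\operatorname{Var}L$. Combine this with
$$-\log t_0=1-t_0+\Psi(t_0),$$
$$\mathbb EL=t_1(2-t_0)+(t_0-1)^2\,\mathbb EL\le t_1(2-t_0)+\eta(t_0-1)^2,$$
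$$\operatorname{Var}L\le4(t_0t_2-t_1^2)+\Psi(t_0).$$
The last bound is clear for $t_0\ge\frac12$. For $t_0<\frac12$ it follows from $\operatorname{Var}L\le\eta^2\le\Psi(\frac12)$. Summing gives the inequality. Finally, $\mathcal Q_x(u)=t_0^2(\mathbb EL-\eta-4\operatorname{Var}L)\le0$. □

The resulting pair potential is
$$q:=k+2m^{-2}\big(T_0*T_1-\eta\,T_0*T_0-4\,T_0*T_2+4\,T_1*T_1\big).$$
Since the $T_i$ are even,
$$\tfrac12\langle u,q*u\rangle=\tfrac12\langle u,k*u\rangle+m^{-2}\int\mathcal Q_x(u)\,dx .$$

**Theorem 4.2** (Sharp certificate)**.** *For every sufficiently small $\eta>0$ there are $\omega\in I$ and a decomposition $q=f+g$ into even functions with the following properties.*

(a) *$f$ is Lipschitz, positive for $0<|x|<a$, and zero elsewhere.*

(b) *For some $c=c(p)>0$ and all $\xi$,*
$$\hat g(\xi)\ge c\,\frac{\sin^2(a\xi/2)}{\xi^2(1+\xi^2)} .$$

(c) *$m^2\hat g(0)=\hat\Lambda(0)=1-2\eta+2\bar L$.*

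*Proof.* **The rescaled transform.** Put $\varphi(t):=\hat q(\omega t)/\tau$. Each of $\hat T_0-\hat k$, $\hat T_1$ and $\hat T_2$ has the form $\sum_n\gamma_n\hat k(\xi-n\omega)$ with $|\gamma_n|\le C\eta(1+|n|)^{-3}$. At $\xi=\omega t$, these functions and their first two derivatives are therefore $O(\eta(1+|t|)^{-3})$.

For $t\ge\frac12$, Lemma 2.2(b) and (7) give $\hat k^{(i)}(\omega t)=O(\eta^{1/5}t^{-3})$ for $i\le2$. So $\hat q-\hat k$ and its first two derivatives are $O(\eta^{6/5}t^{-6})$ there. Using Lemma 2.2(b) again, we obtain
$$\varphi(t)=W(t)-t^{-s}+e(t),\qquad|e^{(i)}(t)|\le o(1)\,t^{-9/2}\qquad(t\ge\tfrac12,\ i\le2). \tag{8}$$
On $[\frac32,\infty)$, the function $W$ satisfies the same bounds as $e$. For $|t|\le\frac12$ we have $\hat q(\omega t)\ge ce^{-\omega^2/16}-C\eta=\eta^{1/4+o(1)}$, so $\varphi\to\infty$ uniformly on this interval.

By (8), $\sum_{n\ge1}n\varphi'(n)=s\zeta(s)-\mu+o(1)$. The sum is continuous in $\omega$, and $3\zeta(3)=3.606\ldots$ lies in $(3,4)$. We can therefore fix $\omega\in I$ with
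$$\sum_{n\ge1}n\varphi'(n)=0,\qquad\text{and then}\qquad\mu=3\zeta(3)+o(1). \tag{9}$$

**The decomposition.** For $|x|\le1$ put
$$F(x):=-2(1-|x|)\sum_{n\ge1}\varphi(n)(1-\cos2\pi nx)-\frac1\pi\sum_{n\ge1}\varphi'(n)\sin2\pi n|x|,$$
and let $F=0$ elsewhere. This function is Lipschitz, vanishes at $0$ and $\pm1$, and is bounded uniformly in $\eta$. Define $f(x):=(\tau/a)F(x/a)$ and $g:=q-f$. Termwise integration gives $\hat f(\omega t)=\tau\Phi(t)$, where
$$\Phi(t)=\Big(\frac{\sin\pi t}\pi\Big)^2\sum_{n\ne0}\Big[\frac{\varphi(n)}{(t-n)^2}+\frac{\varphi'(n)}{t-n}-\frac{\varphi(n)}{t^2}\Big]. \tag{10}$$

Proof of (a). By (8), $\varphi(n)<0$ for $n\ge1$ and $\varphi'(n)>0$ for $n\ge2$. Let $0<\theta\le\pi$. By (9),
$$-\sum_{n\ge1}\varphi'(n)\sin n\theta=\sum_{n\ge2}\varphi'(n)(n\sin\theta-\sin n\theta)\ge0 .$$
Hence $F>0$ on $(0,\frac12]$.

For the other half of the interval, put $\sigma(z):=(z-\sin z)/z^3$. Again by (9),
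$$\pi F\Big(1-\frac\theta{2\pi}\Big)=-\sum_{n\ge1}\big[\varphi(n)\theta(1-\cos n\theta)+\varphi'(n)(n\theta-\sin n\theta)\big]=-\theta^3\sum_{n\ge1}\frac d{dt}\big[t^3\varphi(t)\sigma(\theta t)\big]_{t=n}.$$
Insert (8). We have $1-\cos z\le z^2/2$ and $0\le\sigma\le\frac16$. So the terms coming from $e$, from $W(1)$, and from $W$ at $n\ge2$ total $o(\theta^3)$, uniformly in $\theta$. What remains is
$$\frac\pi{\theta^3}F\Big(1-\frac\theta{2\pi}\Big)=\mu\sigma(\theta)+\sum_{n\ge1}n^{-\eta}\theta\sigma'(n\theta)-\eta\sum_{n\ge1}n^{-1-\eta}\sigma(n\theta)+o(1). \tag{11}$$

The function $z-3\sin z/(2+\cos z)$ vanishes at $0$ and has derivative $\big(\frac{1-\cos z}{2+\cos z}\big)^2$. Therefore $z^4\sigma'(z)=3\sin z-z(2+\cos z)\le0$ for $z>0$. In particular $\sigma(\theta)\ge\sigma(\pi)=\pi^{-2}$.

Next, $\sigma(z)=\frac12\int_0^1(1-y)^2\cos zy\,dy$. For $0<r<1$ and $0<z\le\pi$, we have $\sum_nr^n\sin nz\le\frac12\cot\frac z2\le\frac1z$. It follows that
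$$\sum_{n\ge1}r^n\theta\sigma'(n\theta)\ge-\frac12\int_0^1(1-y)^2dy=-\frac16 .$$
Let $r\to1$. As $\sigma'\le0$, the second term of (11) is at least $-\frac16$. The third is at least $-\eta\zeta(1+\eta)/6=-\frac16+o(1)$. So (11) is at least $3\zeta(3)/\pi^2-\frac13-o(1)$. This is positive, because $3\zeta(3)/\pi^2>0.36$.

Proof of (b). We have $\hat g(\omega t)=\tau(\varphi-\Phi)(t)$. For $|t|\le\frac12$, the function $\Phi$ is bounded and $\varphi\to\infty$, so (b) holds there. For an even function $\psi$ define
$$\mathcal D\psi(t):=\Big(\frac\pi{\sin\pi t}\Big)^2\psi(t)-\sum_{n\ne0}\Big[\frac{\psi(n)}{(t-n)^2}+\frac{\psi'(n)}{t-n}\Big].$$
Take $\psi=t^2\varphi$. Then $t^2$ times the $n$-th bracket in (10) exceeds the $n$-th bracket here by $(t+n)\varphi'(n)$. These differences sum to zero by (9), so
$$(\varphi-\Phi)(t)=\Big(\frac{\sin\pi t}{\pi t}\Big)^2\mathcal D(t^2\varphi)(t).$$
It suffices to show that $\mathcal D(t^2\varphi)\ge t^{-2}$ for $t\ge\frac12$. We treat the three terms of (8) separately.

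*The error term.* The function $\psi=t^2e$ and its first two derivatives are $o(t^{-5/2})$. Let $n_0\ge1$ be an integer nearest to $t$. By Taylor's formula, the first term of $\mathcal D\psi$ and the term $n=n_0$ together contribute $o(t^{-5/2})$. Each pair $\pm n$ with $n\le t/2$ contributes $o(t^{-2}n^{-3/2})$. The other terms total $o(t^{-5/2}\log(2+t))$. Hence $\mathcal D(t^2e)=o(t^{-2})$, uniformly in $t\ge\frac12$.

*The power term.* Let $B(\lambda):=\lambda/(1-e^{-\lambda})$. For $y>0$ and $0<t<1$, expanding $B$ in geometric series gives
$$\int_{\mathbb R}B(\lambda-y)e^{-\lambda t}d\lambda=\Big(\frac\pi{\sin\pi t}\Big)^2e^{-yt},$$
$$\int_0^\infty B(-\lambda-y)e^{\pm\lambda t}d\lambda=\sum_{n\ge1}e^{-ny}\Big[\frac1{(n\mp t)^2}+\frac y{n\mp t}\Big].$$
By subtraction and analytic continuation, for all $t>0$,
$$\mathcal D(e^{-y|\cdot|})(t)=\int_0^\infty\big[B(\lambda-y)-B(-\lambda-y)\big]e^{-\lambda t}d\lambda .$$
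Integrating against $y^\eta dy/\Gamma(1+\eta)$ gives
$$\mathcal D(|\cdot|^{-1-\eta})(t)=\int_0^\infty e^{-\lambda t}\int_{-\lambda}^\lambda B_\eta(x)\,dx\,d\lambda,\qquad B_\eta(x):=\int_0^\infty\frac{y^\eta B'(x-y)}{\Gamma(1+\eta)}\,dy .$$
The derivative $B'$ is bounded and decays exponentially at $-\infty$. So $B_\eta\to B$ locally uniformly, and $|B_\eta(x)|\le C(1+x^2)$. For $x>0$ we have $B(x)+B(-x)=x\coth(x/2)\le2+x$. Consequently
$$\mathcal D(|\cdot|^{-1-\eta})(t)\le2t^{-2}+t^{-3}+o(t^{-2})\qquad(t\ge\tfrac12). \tag{12}$$

*The Gaussian term.* Let $\psi=t^2W\ge0$, so that $\psi(1)=o(1)$ and $\psi'(1)=-\mu+o(1)$.

For $t\ge1.1$, the terms $n=\pm1$ contribute $2\mu/(t^2-1)+o(t^{-2})$. The rest is at least $-o(t^{-2})$. This follows from $\psi\ge0$ when $t\le\frac32$, and from the argument for the error term when $t\ge\frac32$. With (12), we obtain
$$\mathcal D(t^2\varphi)\ge(2\mu-3-o(1))\,t^{-2}\ge t^{-2}\qquad(t\ge1.1).$$

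For $\frac12\le t\le1.1$, use $(\pi/\sin\pi t)^2\ge(t-1)^{-2}$ to get
$$\mathcal D\psi(t)\ge\frac{\psi(t)-\psi(1)-\psi'(1)(t-1)}{(t-1)^2}-\frac\mu{t+1}-o(1).$$
The first quotient equals $\int_0^1(1-y)\psi''(1+y(t-1))\,dy$. It decreases in $t$, because $\psi'''<0$ on $[\frac12,1.1]$ for large $\omega$. Its value at $t=1.1$ is at least $10\mu-o(1)$. Hence $\mathcal D\psi\ge9\mu-o(1)>32$, while the right side of (12) is at most $16+o(1)$. So $\mathcal D(t^2\varphi)\ge4\ge t^{-2}$ on this interval too.

Proof of (c). By (10), $\Phi(0)=-\sum_{n\ne0}\varphi(n)$, so $\hat g(0)=\sum_{n\in\mathbb Z}\hat q(n\omega)$. Since $a\sum_nT_i(\cdot-na)=L^i$, the number $\hat T_i(n\omega)$ is the $n$-th Fourier coefficient of $L^i$. By Parseval,
$$\hat g(0)=R(0)+2m^{-2}\big(\bar L-\eta-4\overline{L^2}+4\overline{L^2}\big)=m^{-2}(1-2\eta+2\bar L)=m^{-2}\hat\Lambda(0).\qquad\square$$

## 5. Crystallization and the Sharp Depth of the Collapse

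**Theorem 5.1** (Crystallization near the quadratic cost)**.** *There is $p_0\in(2,4)$ such that, for each $p\in(2,p_0)$, there are constants $a_p,\kappa_p>0$ with the following properties. Let $X\subset\mathbb R$ be a compact interval, and let $\beta=b\,dx\in\mathcal P(X)$ with $b$ bounded and positive a.e. on $X$. Let $\alpha_\varepsilon$ be any global minimizer of $S_\varepsilon(\cdot,\beta)$, and put $\ell:=\varepsilon^{1/p}$. Statements* (a)–(c) *hold as $\varepsilon\to0^+$.*

(a) Depth. *$S_\varepsilon(\alpha_\varepsilon,\beta)=-\kappa_p\varepsilon+o(\varepsilon)$.*

(b) Local lattice. *Draw $x$ from $\beta$. Jointly in law, for the vague topology,*
$$\sum_{y\in\operatorname{supp}\alpha_\varepsilon}\delta_{(y-x)/\ell}\longrightarrow\sum_{n\in\mathbb Z}\delta_{U+na_p},\qquad\frac{\alpha_\varepsilon(x+\ell\,\cdot)}{\ell\,b(x)}\longrightarrow a_p\sum_{n\in\mathbb Z}\delta_{U+na_p},$$
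*where $U$ is uniform on $[0,a_p)$.*

(c) Number of atoms. *$\#\operatorname{supp}\alpha_\varepsilon\sim|X|\big/\big(a_p\varepsilon^{1/p}\big)$.*

(d) Near-quadratic asymptotics. *As $p\to2^+$,*
$$a_p\sim\frac\pi{\sqrt{\log\frac1{p-2}}},\qquad\kappa_p\sim\frac{\sqrt\pi\,\zeta(3)}4\cdot\frac{p-2}{\big(\log\frac1{p-2}\big)^{3/2}} .$$

*Proof.* Take $\omega$ from Theorem 4.2, and set
$$a_p:=a=2\pi/\omega,\qquad\kappa_p:=\kappa:=\bar L+\log m .$$

Proof of (d). By (7),
$$\kappa=-\sum_{n\ge1}\hat k(n\omega)+O(\tau^2)\sim\zeta(3)\tau .$$
The two formulas follow from $c_p\sim2\pi\eta$, $Z\to\sqrt\pi$ and $\omega^2\sim4\log(1/\eta)$. In particular $\kappa>0$ for small $\eta$.

From now on $p$ is fixed, and $o(1)$ refers to $\ell\to0$. After translation and dilation, the interval is $X_\ell=[0,|X|/\ell]$ and the target is $\beta=h^2dx$, where $h(x)^2=\ell\,b(\ell x)$. Thus
$$\|h\|_2=1,\qquad h^2\le C\ell,\qquad\|h(\cdot+y)-h\|_2\to0\ \text{ locally uniformly in }y. \tag{13}$$
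Moreover, $|\hat h|^2d\xi/2\pi$ converges weakly to $\delta_0$. Put $H:=\int\log h\,d\beta$, which is finite. Let $\alpha$ be the dilated minimizer, and let $u=u_\alpha$.

Proof of (a). *Lower bound.* At each $x$ with $h(x)>0$, apply Lemma 4.1 to the measure $u/(mh(x))$ and multiply by $h(x)^2$. Where $h(x)=0$, use $\mathcal Q_x\le0$. Integration gives
$$E(u)\ge1-\eta-H-\log m-m^{-1}\langle u,\Lambda*h\rangle+\tfrac12\langle u,q*u\rangle .$$
Put $z:=u-mh\,dx$ and
$$G:=\langle u,f*u\rangle+\langle z,g*z\rangle .$$
Both terms of $G$ are nonnegative, by Theorem 4.2. Completing the square,
$$E(u)\ge1-\eta-H-\log m-\tfrac12m^2\langle h,g*h\rangle+\langle u,(mg-\Lambda/m)*h\rangle+\tfrac12G .$$
By Theorem 4.2(c), $m^2\langle h,g*h\rangle\to1-2\eta+2\bar L$.

The multiplier $M:=m\hat g-\hat\Lambda/m$ is continuous and $O(1/|\xi|)$. It vanishes at $0$, again by Theorem 4.2(c). So $\int(1+\xi^2)|M\hat h|^2d\xi\to0$. By (4),
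$$\int\frac{|\hat u|^2}{1+\xi^2}\,d\xi=\pi\iint e^{-|x-y|}\,du\,du\le C .$$
By Cauchy–Schwarz, the term linear in $u$ is $o(1)$. Therefore
$$\min E=E(u)\ge\tfrac12-H-\kappa+\tfrac12G-o(1). \tag{14}$$

*Upper bound.* Let $A$ be the step function equal to the mean of $h$ on each cell $[na,(n+1)a)$. Put $u':=ma\sum_nA(na)\delta_{na}$, which is a measure on $X_\ell$. Young's inequality gives $\langle u',k*u'\rangle\le m^2R(0)\|A\|_2^2\le1$.

By (13), $\|A(\cdot+y)-h\|_2\to0$ for each $y$. With the decay of $k$, this gives $\|k*u'-mRh\|_2\to0$. Hence $Y:=(k*u')/(mRh)\to1$ in $L^2(\beta)$. Since $k*u'\ge cA$,
$$\int Y^{-1}d\beta\le C\ell\int_{\{A>0\}}\frac hA\,dx\le C\ell(|X_\ell|+a)\le C .$$
The negative part of $\log Y$ is thus uniformly integrable, and $\int\log Y\,d\beta\ge-o(1)$. Also $\int L\,d\beta\to\bar L$, by the Riemann–Lebesgue lemma. So $E(u')\le\frac12-H-\kappa+o(1)$. Comparing with (14), we obtain
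$$\min E=\tfrac12-H-\kappa+o(1),\qquad G\to0. \tag{15}$$

*The self-transport term.* Write $u_\beta=he^\phi dx$, where $e^\phi=h/(k*u_\beta)$. Then $c_\beta=\frac12-H+\int\phi\,d\beta$. Taking $\phi_1=\phi_2=-\log h$ in (1) shows that $\int\phi\,d\beta\ge0$.

For the reverse bound, put
$$r(x):=h(x)^2-\int k(x-y)\min\{h(x)^2,h(y)^2\}\,dy .$$
Then $0\le r\le h^2$, and $\theta:=\int r\to0$ by (13). From $e^t\ge1+t$,
$$1=\langle u_\beta,k*u_\beta\rangle\ge\iint k(x-y)\min\{h(x)^2,h(y)^2\}\big(1+\phi(x)+\phi(y)\big)\,dx\,dy=\int(h^2-r)(1+2\phi).$$
Jensen's inequality now gives
$$\int\phi\,d\beta\le\frac\theta2+\int r\phi\le\frac\theta2+\theta\log\Big(\frac1\theta\int e^\phi d\beta\Big).$$

It remains to bound $\int e^\phi d\beta$. Since $\beta=(k*u_\beta)u_\beta$, we have $c\,u_\beta(Q)^2\le\beta(Q)\le C\ell$, so $k*u_\beta\le C\sqrt\ell$. This in turn gives $u_\beta(Q)\ge c\beta(Q)/\sqrt\ell$, and hence $e^\phi\le C\ell/\beta(Q)$ on $Q$. There are $O(1/\ell)$ cells, so $\int e^\phi d\beta\le C$.

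Thus $c_\beta=\frac12-H+o(1)$. Together with (15) and Lemma 2.1(a), this proves (a).

Proof of (b). For $x$ drawn from $\beta$, define the random measures
$$u_x:=\frac{u(x+\cdot)}{m\,h(x)},\qquad v_x:=\frac{m\,v(x+\cdot)}{h(x)} .$$
In second moments, the factor $h(x)^{-2}$ cancels the density of $x$. By (4), the masses of any unit interval under $u_x$ and $v_x$ therefore have uniformly bounded second moments. So the laws of these measures are tight, and their convolutions with $k$, $k'$ and $k''$ have uniformly small tails. Let $\gamma$ be a subsequential limit in law of $u_x$.

For each $N$,
$$\mathbb E\iint_{|y|\le N}f(y-y')\,u_x(dy)\,u_x(dy')\le2Nm^{-2}\langle u,f*u\rangle\to0 .$$
By Theorem 4.2(a), almost surely no two points of $\operatorname{supp}\gamma$ are at a distance in $(0,a)$.

Next let $\psi=\psi_0*\mathbf 1_{[0,a]}$ with $\psi_0\in C_c^\infty$. Theorem 4.2(b) gives $|\hat\psi|^2\le C\hat g$, so $\|\psi*z\|_2^2\le CG\to0$. With (13), this shows that $(\psi*u_x)(0)\to\int\psi$ in $L^2(\beta)$. Letting $\psi_0$ run through a countable dense family, we find that almost surely $\gamma([y,y+a))=a$ for a.e. $y$.

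These two properties force $\gamma=a\sum_n\delta_{U+na}$ for some random $U\in[0,a)$. By (13), for fixed $y$ the laws of $x$ and $x+y$ become close in total variation, and $h(x+y)/h(x)\to1$ in probability. Hence the law of $\gamma$ is translation invariant, and $U$ is uniform. So the whole family $u_x$ converges in law to $\gamma$.

Jointly with this, $k*u_x\to R(\cdot-U)$ in $C^2_{\rm loc}$. Since $\alpha=(k*u)u$ and $m^2R(0)=1$,
$$\frac{\alpha(x+\cdot)}{h(x)^2}=m^2(k*u_x)\,u_x\longrightarrow\gamma .$$
This is the second limit in (b).

For the first limit we must exclude split or stray atoms. The measure $v_x$ has density $h(x+y)^2/\big(h(x)^2(k*u_x)(y)\big)$, so it converges to $dy/R(y-U)$. Thus, in $C^2_{\rm loc}$,
$$\frac{V(x+\cdot)}{m\,h(x)}=k*u_x-m^{-2}k*v_x\longrightarrow V_\infty(\cdot-U),\qquad V_\infty:=R-R(0)\,k*(1/R).$$
We have $V_\infty(0)=R(0)(1-\int T_0)=0$. For $n\ge1$, let $\gamma_n=O(\eta)$ be the $n$-th Fourier coefficient of $1/R$. Then
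$$V_\infty(y)=2\sum_{n\ge1}\big(-\hat k(n\omega)\big)\big(1-R(0)\gamma_n\big)(1-\cos n\omega y).$$
All coefficients are positive by (7). So $V_\infty>0$ off $a\mathbb Z$, and $V_\infty''(0)>0$.

With probability tending to one, any fixed window around $x$ lies in $X_\ell$. There $V\ge0$, and $V$ vanishes at every atom of $\alpha$, by Lemma 2.1(b). The convergence of $V$ therefore excludes atoms away from the limiting lattice. Near each lattice point $V$ is strictly convex, so it has at most one zero. There is at least one atom near each lattice point, by the second limit. This proves the first limit.

Proof of (c). Put $\mathcal N(x):=\sum_{y\in\operatorname{supp}\alpha}(1-|y-x|/a)_+$. By (b), $\mathcal N\to1$ in $\beta$-probability. Since $b>0$ a.e., the same holds for the uniform law on $X_\ell$. By Theorem 3.1(a), $\mathcal N$ is uniformly bounded. Hence
$$a\cdot\#\operatorname{supp}\alpha+O(1)=\int_{X_\ell}\mathcal N\,dx=(1+o(1))\,|X|/\ell.\qquad\square$$

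**Remark 5.2** (Remaining cases)**.** Theorem 3.1 does not cover even integers $p$. For even $\lfloor p/2\rfloor$, it does not decide whether a *global* minimizer can be non-atomic, nor what happens when $d=1$. The proof of Theorem 5.1 gives no explicit value of $p_0$. We do not know whether crystallization persists on the whole range $2<p<4$, or whether it occurs in higher dimensions.
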